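# ONE REPAIR FOR MANY DISTANCES: SHARP THRESHOLDS FOR TURNING SIGNED TARGETS INTO PROBABILITY LAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Doubly robust estimates of counterfactual distributions can have negative mass. Projection restores a probability law, but its guarantee covers the one distance in which it is computed. We determine when this choice can be avoided. For outcomes in a cube of $\mathbb R^d$, we prove that a single repair, supported in a larger cube, preserves accuracy simultaneously in total variation, 1-Wasserstein distance, and every Besov integral probability metric with $1<p\le\infty$ and $d/p<s<2+1/p$. The guarantee holds for every signed target and every true law, with constants depending only on the distance and the dimension. The upper threshold is sharp: once $s\ge 2+1/p$, no repair serves that Besov distance together with total variation or Wasserstein distance. In particular, Matérn maximum mean discrepancy of smoothness $\nu$ can share a repair with these two distances exactly when $2\nu+d<5$. In dimension five or more, this is impossible for every translation-invariant kernel whose spectral density is bounded below near zero. The main tool is a splitting theorem for nonnegative functions in sums of smoothness spaces.

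## 1 INTRODUCTION

A fitted counterfactual distribution usually has several users. One scores its forecasts, another compares it with data through a kernel discrepancy, and a third needs its samples to be accurate in Wasserstein distance. All of them receive the same distribution.

Orthogonal learning produces a signed estimate whose bias in each of these distances is bounded by a product of nuisance errors. This estimate underlies recent counterfactual generators (Luedtke & Fukumizu, 2025; Melnychuk & Feuerriegel, 2026). Anonymous (2027) shows that its negative mass can make generative losses unbounded, and repairs it by orthogonal embedding projection (OEP) in a chosen Hilbert distance. That work also shows that a repair which is optimal in one distance can be poor in another. It leaves a basic question: must we choose which distance to protect?

A small example suggests that we need not. For small $\varepsilon,h>0$, take

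$$Q=(1+\varepsilon)\delta_0-\varepsilon\delta_h .$$

Clipping gives $\delta_0$. This is optimal in total variation, but it changes the mean by $\varepsilon h$. The law $\delta_{-\varepsilon h}$ changes smooth expectations by only $O(\varepsilon h^2)$, but it is singular with respect to $Q$. Reflecting the negative atom does well on both counts:

$$R=(1-\varepsilon)\delta_0+\varepsilon\delta_{-h},\qquad R-Q=\varepsilon(\delta_{-h}-2\delta_0+\delta_h).$$

Its total-variation cost is twice the minimum, and its cost on smooth tests is $O(\varepsilon h^2)$.

We show that such a compromise exists for every target on a cube, even when negative mass occurs at many scales. Theorem 1 gives one law that is within a constant factor of optimal for a continuum of distances. Corollary 2 transfers the doubly robust error bound to this law in all of them, without knowledge of the nuisance errors.

Theorem 3 shows where the compromise ends. On the Besov scale the boundary is $s=2+1/p$. A bounded Sobolev kernel needs $s>d/2$, while a shared repair needs $s<5/2$. These conditions can both hold only when $d\le4$. The obstruction in higher dimensions extends to all bounded continuous kernels that satisfy a mild richness condition. Appendix C relates these results to earlier work on correction of estimators and on nonnegative smooth functions.

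## 2 WHICH DISTANCES CAN SHARE A REPAIR?

### 2.1 Targets, distances, and stability

Let $\mathcal Y=[-1,1]^d$. A *target* is a finite signed measure of mass one on $\mathcal Y$. A *repair* is any map $R$ from targets to probability laws on $\mathbb R^d$. Write $\mu f=\int f\,d\mu$.

We use two scales of test functions. The norm of $C^k$ is the largest supremum norm of a derivative of order at most $k$. The Besov space $B^s_p=B^s_{p,p}(\mathbb R^d)$ is always taken with

$$1<p\le\infty,\qquad s>d/p,$$

so that its functions are bounded and continuous. Each such class $F$ defines a distance through

$$\|\mu\|_{F^*}=\sup\{|\mu f|:\ f\in C_c^\infty(\mathbb R^d),\ \|f\|_F\le1\}.$$

When $F$ is a reproducing kernel Hilbert space (RKHS), the supremum runs over its whole unit ball and gives maximum mean discrepancy (MMD).

A repair is *stable* for $F$ if there is a constant $C$ such that

$$\|R(Q)-P\|_{F^*}\le C\,\|Q-P\|_{F^*}\quad\text{for every target }Q\text{ and every law }P\text{ on }\mathcal Y. \tag{1}$$

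Thus the repaired law inherits whatever accuracy the target had. Two distances *share a repair* if some repair is stable for both. OEP is stable for its own kernel, with $C=1$.

Call $F$ *admissible* if it is $C^0$, $C^1$, $C^2$, or a Besov class with

$$d/p<s<2+1/p. \tag{2}$$

Table 1 lists familiar cases. Stability for a listed distance is equivalent to stability for its test class, for the repairs of Theorem 1, and implies it in general (Appendix B.4).

Table 1: Test classes and their distances. Energy distance is taken in its square-root form.

| Test class | Distance | Admissible when |
|---|---|---|
| $C^0$ | Total variation | always |
| $C^1$ | 1-Wasserstein distance $W_1$ | always |
| $C^2$ | Tests with two bounded derivatives | always |
| $B^s_\infty$ | Hölder–Zygmund metric | $0<s<2$ |
| $B_2^{\nu+d/2}$ | Matérn MMD of smoothness $\nu>0$ | $2\nu+d<5$ |
| $B_2^{(d+1)/2}$ | Laplace MMD; energy distance | $d\le3$ |

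For $d=1$, the last row contains the $L_2$ distance between distribution functions, whose square is the excess continuous ranked probability score (CRPS).

### 2.2 One repair serves every admissible distance

**Theorem 1 (Simultaneous repair).** *For every $d\ge1$ there is a repair $R$, with values in the laws on $[-2,2]^d$, such that*

$$\|R(Q)-P\|_{F^*}\le C_F\,\|Q-P\|_{F^*} \tag{3}$$

*for every admissible $F$, every target $Q$, and every probability law $P$ on $\mathbb R^d$. The constant $C_F$ depends only on $F$ and $d$.*

The true law may be discrete, singular, or concentrated near a manifold. The theorem needs no density floor and no bound on the negative mass.

**Finding the repair.** For a finite list $F_1,\dots,F_N$ of admissible classes, let $\Delta_i$ be the $F_i^*$-distance from $Q$ to the laws on $[-2,2]^d$. Over these laws $P$, solve the convex program

$$\min_{P,\ t\ge0}\ t\qquad\text{subject to}\qquad \|P-Q\|_{F_i^*}\le t\Delta_i\quad(1\le i\le N). \tag{4}$$

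By Theorem 1, its value $t^*$ is at most $1+\max_i C_{F_i}$, however long the list is. By the triangle inequality, a solution has error at most $1+t^*$ times that of $Q$ in each listed distance, for every true law on $\mathcal Y$.

**Why the support is enlarged.** Translate the introductory example so that $-\varepsilon h$ is the left endpoint of $\mathcal Y$, and fix a small $\varepsilon$. Stability in total variation keeps at least half the mass at $0$. A repair confined to $\mathcal Y$ then misses the mean of $\delta_{-\varepsilon h}$ by at least $\varepsilon h/2$. The $C^2$-error of $Q$ relative to that law is $O(\varepsilon h^2)$. So Theorem 1 would be false without some enlargement.

### 2.3 One counterfactual law with many product-error bounds

Fix a treatment $a$ and a conditioning stratum, with independent, identically distributed rows $(X_i,A_i,Y_i)$, $i\le n$. Let $e(x)$ be the propensity and $P_x$ the law of $Y$ given $X=x$ and $A=a$. Under the usual identification conditions the counterfactual law is $P=\mathbb E P_X$. The doubly robust target is

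$$\widehat Q=\frac1n\sum_{i=1}^n\big\{w_i\delta_{Y_i}+(1-w_i)\widehat P_{X_i}\big\},\qquad w_i=\frac{\mathbf 1(A_i=a)}{\widehat e(X_i)}.$$

All expectations condition on the fitted nuisances. With independent uniform signs $\xi_i$, put

$$r_n(F)=\sup_{y_1,\dots,y_n\in\mathcal Y}\mathbb E\Big\|\frac1n\sum_i\xi_i\delta_{y_i}\Big\|_{F^*}.$$

**Corollary 2 (Error after simultaneous repair).** *Suppose the rows are independent of the fits, $0<c\le\widehat e\le1$, and all $P_x,\widehat P_x$ are laws on $\mathcal Y$. On every sample, the single law $R(\widehat Q)$ satisfies, for all admissible $F$,*

$$\|R(\widehat Q)-P\|_{F^*}\le C_F\Big\{Z_F+c^{-1}\|\widehat e-e\|_{L_2}\,\big\|\,\|\widehat P_X-P_X\|_{F^*}\big\|_{L_2}\Big\},$$

*where $Z_F=\|\widehat Q-\mathbb E\widehat Q\|_{F^*}$ has $\mathbb EZ_F\le4c^{-1}r_n(F)$.*

Each bound measures the outcome-model error in its own distance. For an MMD, $r_n(F)=O(n^{-1/2})$. For total variation $r_n(F)$ does not vanish, so one would first smooth or bin the target. Theorem 1 applies to the result as long as it is supported in $\mathcal Y$.

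## 3 WHEN IS A SHARED REPAIR IMPOSSIBLE?

Call a bounded continuous kernel on $\mathbb R^d$ *rich* if there is a continuous $\rho\ge0$, positive on $[-2,2]^d$, such that its RKHS contains $\rho q$ for every polynomial $q$ of degree at most two. A translation-invariant kernel with an integrable spectral density bounded below near zero is rich (Appendix B.4). Gaussian, Matérn, and product Laplace kernels are examples.

**Theorem 3 (Limits of simultaneous repair).** *Let $R$ be stable for some admissible class other than $C^2$. For example, $R$ may be stable for total variation or for $W_1$.*

(i) Smoothness. *$R$ is not stable for any $B^s_p$ with $s\ge2+1/p$, or for any $C^k$ with $k\ge3$.*

(ii) Dimension. *If $d\ge5$, then $R$ is not stable for the MMD of any rich kernel.*

(iii) Size of the loss. *For a Gaussian kernel in any dimension, there are $c>0$, a law $P$ on $\mathcal Y$, and targets $Q_h$ such that, as $h\downarrow0$,*

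$$\mathrm{MMD}(Q_h,P)=O(h^4),\qquad \mathrm{MMD}(R(Q_h),P)\ge ch^2 .$$

The construction gives one target two explanations. In the rough distance, it is close to a law with mass on both sides of a hyperplane. In the smooth distance, it is close to a law on the hyperplane, because a little negative mass cancels the transverse second moment. A probability law cannot make this cancellation. Both explanations arise as population doubly robust targets with uniform overlap (Appendix B.4).

**Corollary 4 (Exact thresholds).** *Take either total variation or $W_1$ as the reference distance.*

(a) *$B^s_p$ shares a repair with it exactly when $s<2+1/p$, and $C^k$ does so exactly when $k\le2$.*

(b) *Matérn MMD of smoothness $\nu$ does so exactly when $2\nu+d<5$. Laplace MMD and energy distance do so exactly when $d\le3$.*

(c) *The MMD of some rich kernel does so exactly when $d\le4$.*

Theorem 3 also applies to OEP. Gaussian-kernel OEP is stable for its own MMD. It can therefore inflate total-variation error, Wasserstein error, and scalar CRPS excess by unbounded factors. The same holds for every modification that keeps the MMD guarantee up to a constant.

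## 4 SPLITTING A NONNEGATIVE TEST FUNCTION

A target fails to be a probability law when it assigns a negative value to a nonnegative test function. With several distances, the relevant test is a sum of functions from different classes. The sum is nonnegative, but its summands need not be. Theorem 1 follows by duality once the summands can be made nonnegative without increasing their norms by more than a constant factor.

**Theorem 5 (Nonnegative splitting).** *Let $F_i=C^i$ for $i=0,1,2$, and let $F_3,\dots,F_N$ be admissible Besov classes. Suppose $f_i\in C_c^\infty(\mathbb R^d)$, $\|f_i\|_{F_i}<a_i$, and $f=\sum_{i=0}^Nf_i\ge0$. There are $g_i\in C_c^\infty(\mathbb R^d)$ with*

$$g_i\ge0,\qquad \sum_{i=0}^Ng_i=f,\qquad \|g_i\|_{F_i}\le K_{F_i}a_i .$$

*The constant $K_F$ depends only on $F$ and $d$. It does not depend on $N$ or on the other classes.*

The proof subdivides space until $f$ is negligible or exceeds the local errors of quadratic approximation. On cubes of the second kind, the summands become nonnegative after exchanging quadratics.

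The difficult cubes are those near a small value of $f$. We charge each of them to an ancestor $m$ levels above it. Apart from a factor polynomial in $m$, the charge is $4^{-m}$ times the ancestor's approximation error. Nonnegativity forces these cubes to fill only a fraction $O(2^{-m})$ of the ancestor. The two factors combine in $L_p$ to give $2^{-m(2+1/p)}$, which explains the threshold.

## 5 DISCUSSION

For bounded outcomes, one repaired law keeps the target's accuracy in every admissible distance. Beyond the threshold, a choice of distance is unavoidable. In dimension five or more, no repair can protect both Wasserstein distance and the MMD of a rich kernel.

The constants in Theorem 1 depend on the dimension and have not been optimized. Program (4) is infinite-dimensional, and we give no running-time bound. Theorem 3 concerns maps of the signed target that preserve its actual error. It is not a minimax lower bound for estimators that also use the individual rows or restrict the true law.

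## A SPLITTING AND REPAIR

### A.1 Local approximation

A *quadratic* is a polynomial of degree at most two. Dyadic cubes are closed, and a cube $I$ of level $j\ge0$ has side $\ell_I=2^{-j}$. Write $tI$ for its concentric dilate by $t$, and $\|u\|_B=\sup_B|u|$. Equivalence of norms on quadratics gives

$$\|\nabla^kq\|_{3I}\le C\ell_I^{-k}\|q\|_{3I}. \tag{5}$$

At levels $j\ge1$, let $\pi_Iu$ be a best uniform quadratic approximation to $u$ on $3I$. At level zero, set $\pi_Iu=0$. Define

$$E_I(u)=\|u-\pi_Iu\|_{3I}.$$

This is a seminorm, and $E_L(u)\le E_I(u)$ whenever $3L\subset3I$.

For an array $b=(b_I)$, let $|b|_j$ be the $\ell^p$ norm of its level-$j$ entries, and put

$$\|b\|_{s,p}=\big\|\big(2^{j(s-d/p)}|b|_j\big)_{j\ge0}\big\|_{\ell^p}.$$

We use the dyadic form of the characterization of Besov spaces by local oscillations (Triebel, 1992, Section 3.5.1):

$$\|u\|_{B^s_p}\asymp\|E(u)\|_{s,p}\qquad\text{for } d/p<s<3. \tag{6}$$

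Until Appendix A.4, the constants $c,C$ depend only on $d$.

### A.2 Stopping cubes

Take $f_i$ and $a_i$ as in Theorem 5, and define

$$M_I=\|f\|_{3I},\qquad S_I=\sum_{i\ge3}E_I(f_i),\qquad T_I=\sum_{i\ge0}E_I(f_i),\qquad \omega_I=a_0+a_1\ell_I+a_2\ell_I^2 .$$

Taylor's theorem gives $E_I(f_i)\le Ca_i\ell_I^i$ for $i\le2$, so $T_I\le S_I+C\omega_I$. It also shows that $f_0+f_1+f_2$ is within $C\omega_I$ of an affine function on $3I$.

Call $I$ *settled* if

$$M_I\le a_0\qquad\text{or}\qquad \min_{3I}f\ge2T_I. \tag{7}$$

If $I$ is settled and $3L\subset3I$, then $L$ is settled. Since $a_0>0$ and the $f_i$ are uniformly continuous, every sufficiently small cube is settled. The maximal settled cubes therefore tile $\mathbb R^d$, and their sides are bounded below. We call them *stopping cubes*.

Let $I$ be a stopping cube. The dyadic cubes $L$ of side $\ell_I/2$ that meet $I$ tile $2I$. They satisfy $3L\subset3I$, so they are settled. Any stopping cube that meets the interior of $2I$ must contain one of them. It thus touches $I$ and has side at least $\ell_I/2$. By symmetry its side is at most $2\ell_I$.

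Hence each point lies in the interior of at most $C$ of the cubes $2I$, and these have comparable sides. Normalizing smooth bumps gives a partition of unity indexed by the stopping cubes:

$$\varphi_I\ge0,\qquad\sum_I\varphi_I=1,\qquad \operatorname{supp}\varphi_I\subset\tfrac98I,\qquad |\nabla^k\varphi_I|\le C\ell_I^{-k}\quad(k\le3). \tag{8}$$

### A.3 Cubes near a small value

**Lemma 6 (Charging to an ancestor).** *There is $\eta=\eta(d)>0$ with the following property. Call a stopping cube* tall *if $M_I>\omega_I/\eta$. Each tall cube $I$ can be assigned a dyadic ancestor $J(I)$, lying $m(I)\ge0$ levels above it, so that:*

(i) *$M_I\le C\{m(I)+1\}^2\,4^{-m(I)}S_{J(I)}$;*

(ii) *for each $J$ and $m$, at most $C2^{m(d-1)}$ tall cubes have $J(I)=J$ and $m(I)=m$.*

*Proof.* Constants in this proof do not depend on $\eta$, which we take sufficiently small. Let $I$ be tall and of level $j$, and write $\ell=\ell_I$ and $M=M_I$. Denote its ancestors by $I=I_0\subset I_1\subset\dots\subset I_j$. Let $m$ be the first index with

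$$S_{I_m}>\eta\,(m+1)^{-2}4^mM, \tag{9}$$

and put $m=\infty$ if there is none. Once we know that $m$ is finite, the choice $J(I)=I_m$ gives (i).

*Step 1: the Hessian is almost constant below the chosen ancestor.* Let $q_r=\sum_{i\ge3}\pi_{I_r}f_i$ and $H_r=\nabla^2q_r$. For $r<m$, we have

$$S_{I_r}\le\eta(r+1)^{-2}4^rM,\qquad \omega_{I_r}\le4^r\omega_I\le\eta4^rM .$$

So there is an affine function $A_r$ with

$$\|f-q_r-A_r\|_{3I_r}\le C\eta4^rM. \tag{10}$$

Also $\|q_r-q_{r+1}\|_{3I_r}\le S_{I_r}+S_{I_{r+1}}$. By (5), $\|H_r-H_{r+1}\|\le C\eta(r+1)^{-2}M\ell^{-2}$ whenever $r+1<m$. Summing gives

$$\|H_r-H_{r'}\|\le C\eta M\ell^{-2}\qquad(r,r'<m). \tag{11}$$

*Step 2: the Hessian has size $M\ell^{-2}$.* Suppose $j\ge2$ and $m\ge3$. Equations (5) and (10), with $r=0$, give $\|H_0\|\le CM\ell^{-2}$.

For the reverse bound, note that $I_1$ is not settled. Some $z\in3I_1$ therefore has $f(z)<2T_{I_1}\le C\eta M$. The cube $3I_2$ contains the ball of radius $\ell$ about $z$. By (10) and $f\ge0$, the quadratic $q=q_2+A_2$ satisfies $q(z)\le C\eta M$ and $q\ge-C\eta M$ on this ball. Moving a distance $\ell$ against its gradient yields

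$$\ell|\nabla q(z)|\le C\eta M+\ell^2\|H_2\| .$$

Expanding $q$ about $z$ on $3I$ now gives $M\le C\eta M+C\ell^2\|H_2\|$. For small $\eta$, these bounds and (11) imply

$$cM\le\ell^2\|H_r\|\le CM\qquad(r<m). \tag{12}$$

*Step 3: $m$ is finite.* Suppose $m=\infty$. If $j\ge2$, then (12) contradicts $q_j=0$, which holds because $I_j$ has level zero. If $j\le1$, the level-zero convention gives $M\le S_{I_j}+\omega_{I_j}\le8\eta M$, again a contradiction.

*Step 4: counting.* Claim (ii) is immediate for $m\le2$. Fix $m\ge3$, a cube $J$, and one of its $2^d$ children $J'$. Let $U$ be the union of the tall cubes $I\subset J'$ with $J(I)=J$ and $m(I)=m$, and assume it is nonempty.

These cubes have a common side $\ell$ and a common matrix $H=H_{m-1}$, since $I_{m-1}=J'$. Let $t=\|H\|>0$, and choose a unit eigenvector $v$ with eigenvalue $\pm t$. By (12),

$$f\le Ct\ell^2\quad\text{on }U. \tag{13}$$

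By (10)–(12), for each of these cubes $I$ and each $r<m$, the function $f(x)-\frac12x^\top Hx$ is within $C\eta t4^r\ell^2$ of an affine function on $3I_r$.

Take $x,y\in U$ on a line parallel to $v$, with $D=|x-y|\ge\ell$. Let $I$ be one of our cubes containing $x$. Choose the least $r\ge0$ with $2^r\ell\ge|x-y|_\infty$. Then $r\le m-1$ and $2^r\ell\le2D$. The points $y$, $(x+y)/2$, and $2x-y$ all lie in $3I_r$.

If the eigenvalue is $t$, then

$$f(x)+f(y)\ \ge\ f(x)+f(y)-2f\big(\tfrac{x+y}2\big)\ \ge\ \big(\tfrac14-C\eta\big)tD^2 .$$

If it is $-t$, then

$$2f(x)\ \ge\ 2f(x)-f(y)-f(2x-y)\ \ge\ (1-C\eta)tD^2 .$$

In both cases (13) gives $D\le C\ell$ for small $\eta$. Every line parallel to $v$ thus meets $U$ in a set of length at most $C\ell$. By Fubini's theorem, $|U|\le C\ell\,(2^m\ell)^{d-1}$. Dividing by $\ell^d$ and summing over the children proves (ii). □

### A.4 Gluing local corrections

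From here on, constants may also depend on the test class under consideration.

**Lemma 7 (Gluing).** *Let $d/p<s<3$, let $u\in C_c^\infty$, and let $\mathcal B$ be a finite family of stopping cubes. Suppose quadratics $r_I$ satisfy $\|u-r_I\|_{3I}\le b_I$ for $I\in\mathcal B$, and set $b_I=0$ for all other cubes. Then $g=\sum_{I\in\mathcal B}\varphi_I(u-r_I)$ satisfies*

$$\|g\|_{B^s_p}\le C\big(\|u\|_{B^s_p}+\|b\|_{s,p}\big).$$

*Proof.* Fix a dyadic cube $L$, and consider the cubes $I\in\mathcal B$ for which $\frac98I$ meets $3L$. Call such a cube *small* if $\ell_I\le8\ell_L$ and *large* otherwise. By bounded overlap, the terms from small cubes have a sum bounded on $3L$ by $C\max_{I\text{ small}}b_I$.

If $I$ is large, then $3L$ lies in the interior of $2I$. There are therefore at most $C$ large cubes. Fix one, and let $L=L_0\subset\dots\subset L_n$ be the ancestors of $L$ up to side $\ell_I/4$. Then $3L_n\subset3I$. Write

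$$u-r_I=(u-\pi_{L_0}u)+\sum_{k<n}(\pi_{L_k}u-\pi_{L_{k+1}}u)+(\pi_{L_n}u-r_I).$$

The first term is bounded on $3L$ by $E_L(u)$. The $k$th quadratic in the sum is bounded on $3L_k$ by $2E_{L_{k+1}}(u)$. The last quadratic is bounded on $3L_n$ by $E_{L_n}(u)+b_I$.

If a quadratic is bounded by $\beta$ on $3L_k$, then by (5) and (8) its product with $\varphi_I$ has third derivatives at most $C\beta\ell_{L_k}^{-3}$ there. Taylor's theorem bounds $E_L$ of that product by $C8^{-k}\beta$. Adding all contributions gives

$$E_L(g)\le C\max_{I\text{ small}}b_I+C\sum_{k\ge0}8^{-k}E_{L_k}(u)+C\sum_{I\text{ large}}(\ell_L/\ell_I)^3b_I ,$$

where the middle sum runs over all ancestors of $L$.

Take the $\ell^p$ norm over cubes $L$ of level $j$. A given $I$ is small for at most $C$ of them. A cube of level $k\le j$ occurs as an ancestor, or as a large cube, for at most $C2^{(j-k)d}$ of them. Hence

$$|E(g)|_j\le C\sum_{k\ge j-3}|b|_k+C\sum_{k\le j}2^{-(j-k)(3-d/p)}\big(|E(u)|_k+|b|_k\big).$$

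After multiplication by $2^{j(s-d/p)}$, these sums are convolutions of the weighted sequences with the kernels $2^{-(k-j)(s-d/p)}$ and $2^{-(j-k)(3-s)}$. Both kernels are summable on their ranges. Young's inequality and (6) finish the proof. □

### A.5 Proof of Theorem 5

Let $\mathcal A$ be the family of stopping cubes with $M_I\le a_0$, and let $\mathcal B$ contain the others. The family $\mathcal B$ is finite, because $f$ has compact support and the sides are bounded below.

For $I\in\mathcal B$, put

$$q_I=\sum_{i=0}^N\{\pi_If_i-E_I(f_i)\}.$$

On $3I$ we have $f-2T_I\le q_I\le f$. The second condition in (7) holds for $I$, so $0\le q_I\le M_I$ there.

We divide $q_I$ among the summands, using nonnegative shares $\theta_{iI}$ that sum to one:

- If $I$ is not tall, set $\theta_{iI}=a_i\ell_I^i/\omega_I$ for $i\le2$, and $\theta_{iI}=0$ for $i\ge3$.
- If $I$ is tall, set $\theta_{iI}=E_{J(I)}(f_i)/S_{J(I)}$ for $i\ge3$, and $\theta_{iI}=0$ for $i\le2$. The denominator is positive by (9).

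The quadratics $r_{iI}=\pi_If_i-E_I(f_i)-\theta_{iI}q_I$ then satisfy

$$\sum_ir_{iI}=0,\qquad 0\le f_i-r_{iI}\le b_{iI}:=2E_I(f_i)+\theta_{iI}M_I\quad\text{on }3I. \tag{14}$$

Define

$$g_i=\sum_{I\in\mathcal B}\varphi_I(f_i-r_{iI})+\mathbf 1(i=0)\sum_{I\in\mathcal A}\varphi_If .$$

These functions are smooth, compactly supported, and nonnegative. They sum to $f$ by (8) and (14). It remains to bound their norms.

*The classes $C^0,C^1,C^2$.* For $i\le2$, the choice of shares gives $\theta_{iI}M_I\le a_i\ell_I^i/\eta$, and hence $b_{iI}\le Ca_i\ell_I^i$. Let $\tau$ be the Taylor polynomial of $f_i$ of degree $i-1$ at the center of $I$, with $\tau=0$ when $i=0$. Apply Taylor's theorem to $f_i-\tau$, and apply (5) to $\tau-r_{iI}$. This gives

$$\|\nabla^k(f_i-r_{iI})\|_{3I}\le Ca_i\ell_I^{i-k}\qquad(k\le i).$$

The product rule, (8), and bounded overlap bound the $C^i$ norm of the sum over $\mathcal B$ by $Ca_i$. The extra sum in $g_0$ lies between $0$ and $a_0$.

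*The Besov classes.* Let $i\ge3$ and $F_i=B^s_p$. Put $z_I=\theta_{iI}M_I$ for $I\in\mathcal B$, and $z_I=0$ otherwise. Only tall cubes contribute. By Lemma 6(i),

$$z_I\le C\{m(I)+1\}^24^{-m(I)}E_{J(I)}(f_i).$$

Group the level-$j$ cubes by the value of $m(I)$ and apply Lemma 6(ii):

$$|z|_j\le C\sum_{m=0}^j(m+1)^2\,4^{-m}\,2^{m(d-1)/p}\,|E(f_i)|_{j-m}.$$

After multiplication by $2^{j(s-d/p)}$, the convolution kernel is

$$(m+1)^2\,2^{-m(2+1/p-s)}.$$

It is summable by (2). Young's inequality and (6) give $\|z\|_{s,p}\le Ca_i$. Thus the array $(b_{iI})$ has norm at most $Ca_i$, and Lemma 7 gives $\|g_i\|_{B^s_p}\le Ca_i$.

Lemma 6 and the partition of unity involve only dimensional constants. So the constant for $g_i$ depends only on $d$ and $F_i$. □

### A.6 Proofs of Theorem 1 and Corollary 2

Fix $\chi\in C_c^\infty$ with $0\le\chi\le1$, equal to one on $\mathcal Y$ and supported in $[-2,2]^d$.

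*Proof of Theorem 1.* For a target $Q$, define

$$\delta_F=\sup\{-Qg:\ g\in C_c^\infty,\ g\ge0,\ \|g\|_F\le1\}.$$

Every probability law $P$ has $-Qg\le(P-Q)g$ for such $g$. Therefore

$$0\le\delta_F\le\|Q-P\|_{F^*}. \tag{15}$$

First take a finite list $F_0,\dots,F_N$ as in Theorem 5. If $f_i\in C_c^\infty$ and $\sum_if_i\ge0$, apply that theorem and let $a_i\downarrow\|f_i\|_{F_i}$. This gives

$$\sum_i\big\{Qf_i+K_{F_i}\delta_{F_i}\|f_i\|_{F_i}\big\}\ge0. \tag{16}$$

For $f\in C_c^\infty$, let $\Gamma(f)$ be the infimum of the left side of (16) over all $f_i\in C_c^\infty$ with $\sum_if_i\ge f$. This infimum is less than $+\infty$. It exceeds $-\infty$, because adding a fixed decomposition of $-f$ produces a sum to which (16) applies. Thus $\Gamma$ is a finite sublinear functional. The Hahn–Banach theorem gives a linear functional $\Lambda\le\Gamma$.

If $f\ge0$, then $\Lambda(-f)\le\Gamma(-f)\le0$. So $\Lambda$ is positive and is represented by a nonnegative Radon measure $\mu$. Decompositions with a single nonzero summand, applied to $f$ and $-f$, give

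$$\|\mu-Q\|_{F^*}\le K_F\delta_F\qquad\text{for each listed }F.$$

We now restore the support and the mass. Multiplication by $\chi$ is bounded on $F$, and $\chi Q=Q$. With $\kappa=\int\chi\,d\mu$, it follows that

$$\|\chi\mu-Q\|_{F^*}\le C\delta_F,\qquad|\kappa-1|\le C\delta_F .$$

Let $P'=\chi\mu/\kappa$ if $\kappa>0$, and $P'=\delta_0$ otherwise. In both cases $P'-\chi\mu=(1-\kappa)P'$. Since $F$ embeds in $L_\infty$, we have $\|P'\|_{F^*}\le C$. Hence

$$\|P'-Q\|_{F^*}\le K_F'\delta_F, \tag{17}$$

where $K_F'$ depends only on $F$ and $d$.

For each admissible $F$, the laws on $[-2,2]^d$ that satisfy (17) form a weakly closed subset of a weakly compact set. We have shown that every finite collection of these subsets has a common point. So all of them have a common point, which we take as $R(Q)$. Equations (15) and (17) give (3) with $C_F=1+K_F'$. □

*Proof of Corollary 2.* Conditioning on $X$ gives the standard identity

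$$\mathbb E\widehat Q-P=\mathbb E\Big[\frac{\widehat e(X)-e(X)}{\widehat e(X)}\,(\widehat P_X-P_X)\Big].$$

Cauchy–Schwarz bounds its norm by the product term, and Theorem 1 gives the displayed inequality.

For $Z_F$, symmetrization costs a factor of two. Separate the observed and fitted parts of the symmetrized sum and condition on the rows. Both $|w_i|$ and $|1-w_i|$ are at most $1/c$, so the contraction principle removes these coefficients at cost $1/c$. By Jensen's inequality, replacing each $\widehat P_{X_i}$ by a point mass at an independent draw from it can only increase the expected norm. Each part is therefore at most $r_n(F)/c$. □

## B THE CONVERSE CONSTRUCTION

### B.1 One target with two explanations

Fix a smooth probability density $\psi$ that is positive on the open unit ball and zero elsewhere. For a unit vector $\theta$ and $|t|<1$, let $\sigma_t$ be its conditional law on the hyperplane $\theta^\top y=t$. The marginal density $\psi_\theta$ of $\theta^\top y$ is smooth and positive on $(-1,1)$.

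Fix $|b|<1/2$. The choice of $\theta$ and $b$ matters only in Appendix B.3. For $\lambda\ge2$ and $0<h\le1/(4\lambda)$, set

$$D_h=\frac{\sigma_{b+h}+\sigma_{b-h}-2\sigma_b}{h^2},\qquad P_0=\sigma_b,\qquad P_h=P_0+\frac{h^2}{16}D_h,\qquad Q_h=P_h-\frac{h^2}{16}D_{\lambda h}.$$

Then $P_0$ and $P_h$ are laws on $\mathcal Y$, and $Q_h$ is a target with

$$Q_h-P_0=\frac{h^2}{16}(D_h-D_{\lambda h}). \tag{18}$$

Two linear maps reduce our estimates to one dimension.

- The *slice map* sends $f$ to $u(t)=\sigma_tf$, multiplied by a fixed smooth cutoff supported in $(-1,1)$ and equal to one on $[-3/4,3/4]$. Then $D_hf$ is the second difference quotient of $u$ at $b$.
- The *ridge map* sends a function $v$ on $\mathbb R$ to $\chi(y)\,v(\theta^\top y-b)$.

By the product rule and Hölder's inequality, both maps are bounded between the corresponding spaces $C^k$, and between the corresponding integer Sobolev spaces $W^{k,p}$. They are therefore bounded on the Besov scale, by the standard interpolation identity $B^s_p=(L_p,W^{k,p})_{s/k,p}$ for $0<s<k$. We also use the standard embedding $B^s_p(\mathbb R)\subset B^{s-1/p}_\infty(\mathbb R)$.

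Define the *order* of $C^k$ to be $k$, and that of $B^s_p$ to be $s-1/p$. Suppose $R$ is stable, with constant $C_0$, for an admissible $F\ne C^2$. Its order $\gamma$ lies in $[0,2)$, and is positive in the Besov case. Second differences of a slice at step $t$ are at most $Ct^\gamma\|f\|_F$. Thus

$$\|Q_h-P_h\|_{F^*}\le Ch^2(\lambda h)^{\gamma-2}.$$

Choose a smooth $\zeta:\mathbb R\to[0,1]$, supported in $1/2\le|t|\le2$, with $\zeta(\pm1)=1$. Put

$$f_h(y)=\chi(y)\,\zeta\{(\theta^\top y-b)/h\}.$$

Scaling and the ridge map give $\|f_h\|_F\le Ch^{-\gamma}$. Also $P_hf_h=1/8$. Stability implies

$$|R(Q_h)f_h-1/8|\le CC_0\lambda^{\gamma-2}.$$

Fix $\lambda$ so large that the right side is at most $1/16$. Then, for all small $h$,

$$R(Q_h)f_h\ge1/16. \tag{19}$$

Constants below may depend on this fixed $\lambda$.

Let $G$ be the second test class, and put $g(y)=\rho(y)(\theta^\top y-b)^2$. For a rich kernel, $\rho$ is the function in the definition. For $C^k$ and $B^s_p$, take $\rho=\chi$. Then $g$ is a fixed element of $G$, with $P_0g=0$ and $g\ge ch^2f_h$ everywhere. By (19),

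$$\|R(Q_h)-P_0\|_{G^*}\ge ch^2. \tag{20}$$

Comparing with (18), we see that $R$ is not stable for $G$ whenever

$$\|D_h-D_{\lambda h}\|_{G^*}\longrightarrow0\qquad\text{as }h\downarrow0. \tag{21}$$

### B.2 Smooth tests and the endpoint

*Proof of Theorem 3(i).* If $G$ has order greater than two, the slices of its unit ball have uniformly Hölder second derivatives. Their second difference quotients converge uniformly, which proves (21).

It remains to treat $G=B^s_p$ with $s=2+1/p$. Its slices lie in a bounded subset of $B^2_\infty(\mathbb R)$. By (6), each is within $Ch^2$ of a quadratic on $[b-\lambda h,b+\lambda h]$. The two difference quotients agree on quadratics, so (18) gives

$$\|Q_h-P_0\|_{G^*}\le Ch^2. \tag{22}$$

We now improve (20). Take a nonnegative $\beta\in C_c^\infty(\mathbb R)$ equal to one on $[-2,2]$. With $n=\lfloor\log_2(1/h)\rfloor$, let

$$v(t)=\sum_{j=1}^nt^2\beta(2^jt).$$

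The $j$th term has $L_p$ norm at most $C2^{-js}$ and $W^{4,p}$ norm at most $C2^{j(4-s)}$. The $J$-method of real interpolation gives $\|v\|_{B^s_p}\le Cn^{1/p}$.

Let $g_h$ be the ridge function of $v$. It is nonnegative, with $\|g_h\|_G\le Cn^{1/p}$ and $P_0g_h=0$. Since $v(t)=nt^2$ for $|t|\le2h$, we have $g_h\ge nh^2f_h/4$. Equation (19) yields

$$\|R(Q_h)-P_0\|_{G^*}\ge c\,n^{1-1/p}h^2 .$$

Since $p>1$, the ratio of this bound to (22) diverges. □

*Proof of Theorem 3(iii).* A Gaussian kernel is rich, so (20) holds. The unit ball of its RKHS is bounded in $C^4$. Taylor's theorem for the slices gives $\|D_h-D_{\lambda h}\|_{G^*}=O(h^2)$. Now use (18), with $P=P_0$. □

### B.3 Every rich kernel fails in dimension five and above

*Proof of Theorem 3(ii).* Let $G$ be the RKHS of a rich kernel $k$. It is separable because $k$ is continuous. The $G$-valued function $\Phi(y)=\psi(y)k(y,\cdot)$ is continuous and compactly supported. Let $\Phi_\theta(t)$ be its integral over the hyperplane $\theta^\top y=t$.

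The Fourier transform of $\Phi_\theta$ at $\tau$ is $\widehat\Phi(\tau\theta)$. Polar coordinates and Plancherel's theorem for Hilbert-valued functions give

$$\int_{S^{d-1}}\int_{\mathbb R}|\tau|^{d-1}\,\|\widehat\Phi(\tau\theta)\|^2\,d\tau\,d\theta=2\int_{\mathbb R^d}\|\widehat\Phi\|^2<\infty .$$

Choose $\theta$ for which the inner integral is finite. Since $d-1\ge4$ and $\widehat\Phi$ is bounded, $\Phi_\theta$ has two weak derivatives in $L_2(\mathbb R;G)$.

The mean embedding of $\sigma_t$ is $m(t)=\Phi_\theta(t)/\psi_\theta(t)$. It is continuous and has a locally square-integrable second derivative on $(-1,1)$. Choose $b\in(-1/2,1/2)$ to be a Lebesgue point of $m''$. The embedding of $D_h$ is

$$h^{-2}\int_{-h}^h(h-|t|)\,m''(b+t)\,dt,$$

and it converges in norm to $m''(b)$. The same is true of $D_{\lambda h}$ for every fixed $\lambda$. Running the construction of Appendix B.1 with this $\theta$ and $b$ therefore gives (21). □

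### B.4 Familiar distances and causal realization

**Richness.** Suppose the spectral density of a translation-invariant kernel is bounded below on a ball about zero. Let $\rho=|\widehat\beta|^2$, where $\beta$ is a smooth probability density supported in a sufficiently small ball about zero. Then $\rho>0$ on $[-2,2]^d$. For every polynomial $q$, the Fourier transform of $\rho q$ is smooth and supported where the spectral density is bounded below. The Fourier formula for the RKHS norm shows that this norm is finite for $\rho q$.

**Table 1.** The Matérn RKHS is $B_2^{\nu+d/2}$ with an equivalent norm, and $C_c^\infty$ is dense in it. The Laplace kernel has $\nu=1/2$.

On measures of mass zero, $W_1$ dominates a multiple of the dual norm of $C^1$. The reverse bound holds for measures on $[-2,2]^d$: subtract a constant from a Lipschitz test, cut it off, and mollify.

The squared energy distance is a multiple of $\int|\widehat\mu(\xi)|^2|\xi|^{-d-1}d\xi$. It dominates a multiple of the squared dual norm of $F=B_2^{(d+1)/2}$. If $\mu$ has mass zero and support in $[-2,2]^d$, testing against a cutoff of $e^{-i\xi^\top y}-1$ gives $|\widehat\mu(\xi)|\le C|\xi|\,\|\mu\|_{F^*}$ for $|\xi|\le1$. This proves the reverse bound for such measures.

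Consequently Theorem 1 transfers to $W_1$, and to energy distance when $d\le3$. Conversely, a repair that is stable for either distance is stable for the associated test class.

*Proof of Corollary 4.* Theorem 1 gives the positive statements in (a) and (b), and Theorem 3(i) gives the negative ones. For (c), a Matérn kernel with $\nu=1/4$ is rich and satisfies $2\nu+d<5$ when $d\le4$. Theorem 3(ii) covers $d\ge5$. □

**The examples are doubly robust targets.** Let $P$ be either $P_0$ or $P_h$. The positive and negative parts $\mu^\pm$ of $Q_h-P$ have a common mass $\alpha\le1/4$. Let $X$ be uniform on $\{+,-\}$, and set

$$P_\pm=P,\qquad\widehat P_\pm=4\mu^\pm+(1-4\alpha)P,\qquad\widehat e=\tfrac12,\qquad e(\pm)=\tfrac12\mp\tfrac14 .$$

The bias identity in Appendix A.6 gives $\mathbb E\widehat Q=P+\frac14(\widehat P_+-\widehat P_-)=Q_h$.

## C RELATED WORK

The closest work is Anonymous (2027). It proves that Hilbert projection preserves the product-error bound in the projection distance, notes that clipping is optimal in total variation, and gives an example in which clipping loses accuracy for distribution functions. The question studied here comes from that comparison. Its empirical finding that a smaller random-feature correction can come with worse CRPS is consistent with Theorem 3, although our theorem concerns the full kernel.

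Correction in one distance has a longer history. Gajek (1986) and Glad et al. (2003) treat integrated squared error for densities. He et al. (2023) project a private signed measure in bounded-Lipschitz distance. For monotone functions, rearrangement and isotonic regression give guarantees in several $L_p$ norms or in supremum norm (Chernozhukov et al., 2009; Westling et al., 2020). Applied to a scalar distribution function, these are simultaneous guarantees for tests with one derivative. Theorem 1 mixes different orders of smoothness and holds in every dimension.

Besov integral probability metrics are studied as losses by Uppal et al. (2019). Stéphanovitch et al. (2024) obtain near-minimax rates for a range of Hölder metrics with one estimator, under regularity assumptions on the true law. When an error radius is known for each distance, any law within all those radii of the target is a satisfactory repair. Stability is a stronger requirement, because it compares with the actual, unknown error of each target. We know of no earlier result that gives simultaneous stability on the range (2), or the thresholds of Corollary 4.

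In the language of interpolation theory, Theorem 5 is a many-space form of $K$-closedness for the cone of nonnegative functions. That notion, its duality with simultaneous approximation, and its proof through Calderón–Zygmund decompositions are established for subspaces; see Pisier (1992), Bourgain (1992), and Kislyakov & Kruglyak (2013).

Truncation theorems are the precedents for two summands when one class is $C^0$. Maz'ya (2011) treats smooth truncation of nonnegative functions in second-order Sobolev spaces. Bourdaud & Meyer (1991) and Oswald (1992) treat $f\mapsto|f|$ on Besov spaces with $s<1+1/p$. Ponce & Spector (2018) study a different decomposition, which writes one function as a difference of nonnegative functions in the same space.

Stopping-time decompositions for nonnegative smooth functions appear in Fefferman & Phong (1978) and Fefferman et al. (2016). The gradient bound in Step 2 of Lemma 6 is the argument of Glaeser (1963). Appendix B.3 uses the classical gain of $(d-1)/2$ derivatives under the Radon transform (Natterer, 1986). What is added here is the ancestor count in Lemma 6 and the division of each local quadratic among arbitrarily many classes, which together reach the threshold $2+1/p$, along with the matching converse.
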